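# A $C^{1,1}$ lifting theorem for Lipschitzian semialgebraic mappings, with an application to optimization and complementarity constraints without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The substitution $z=y|y|$ makes $\max\{0,z\}$ differentiable with a Lipschitz-continuous derivative, while being only quadratically flat. The semismooth lifted reformulation of mathematical programs with complementarity constraints (MPCC) rests on these two properties. We prove that such a substitution exists for every locally Lipschitz-continuous semialgebraic mapping $F$ on $\mathbb R^n$: there is a semialgebraic homeomorphism $\Theta$, with inverse Hölder-continuous of order $1/2$, such that $\Theta$ and $F\circ\Theta$ have locally Lipschitz-continuous semismooth derivatives. Consequently, minimization of a twice continuously differentiable function over any closed semialgebraic set has an unconstrained penalty reformulation with semismooth gradient. Wherever the penalty parameter exceeds the norm of the objective gradient, local solutions correspond, and the directional second-order necessary condition implies B-stationarity. For almost all linear perturbations of the objective, it also implies the directional second-order sufficient condition. No constraint qualification is needed. Neither the Hölder exponent nor the smoothness can be improved, even for one complementarity constraint. We do not claim that $\Theta$ can be computed efficiently in general.

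**Keywords:** lifted reformulation; semismoothness; semialgebraic mapping; exact penalty; B-stationarity; second-order sufficiency; mathematical programs with complementarity constraints

**AMS Subject Classification:** 90C30; 90C33; 49J52; 14P10

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and $X\subset\mathbb R^n$ is nonempty, closed and semialgebraic, that is, a finite union of sets given by finitely many polynomial equations and inequalities. The model case is the mathematical program with complementarity constraints (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle=0, \tag{2}$$

with polynomial $G,H:\mathbb R^n\to\mathbb R^m$.

Stein [22] turned the constraints of (2) into smooth equations by means of cubes of auxiliary variables. Izmailov, Pogosyan and Solodov [15,16] used squares instead:

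$$\min f(x)\quad\text{s.t.}\quad(\min\{0,y\})^2-G(x)=0,\quad(\max\{0,y\})^2-H(x)=0. \tag{3}$$

These constraints are only of class $C^{1,1}$, meaning differentiable with locally Lipschitz-continuous derivatives. In return, second-order sufficient conditions can hold for (3) at solutions with biactive constraints, which higher powers rule out [15, Remark 4].

This approach relies on the product structure of the complementarity set and on the MPCC linear independence constraint qualification (MPCC-LICQ). Without the latter, a sharp minimizer of (2) may violate even the second-order necessary condition for (3), whichever multiplier is used (Example 4.1). We ask how general the underlying exchange of smoothness for nondegeneracy is.

Our main result, Theorem 2.6, is that for every locally Lipschitz-continuous semialgebraic $F:\mathbb R^n\to\mathbb R^m$ there is a semialgebraic homeomorphism $\Theta$ of $\mathbb R^n$ such that $\Theta$ and $F\circ\Theta$ are of class $C^{1,1}$ and, for some $\kappa>0$,

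$$\|\Theta(y)-\Theta(\tilde y)\|\ge\kappa\|y-\tilde y\|^2\quad\forall\,y,\tilde y\in\mathbb R^n. \tag{4}$$

The kinks of $F$ may be curved, mutually tangent or singular. Ordered eigenvalues of symmetric matrices, projectors onto closed convex semialgebraic sets, and ReLU networks as functions of their weights are all covered.

Taking $F=\operatorname{dist}(\cdot,X)$, we obtain the $C^{1,1}$ exact penalty function

$$P_c(y)=f(\Theta(y))+c\operatorname{dist}(\Theta(y),X), \tag{5}$$

with $\Theta$ depending on $X$ only. In the region where $c>\|f'(\Theta(y))\|$, its second-order stationary points yield B-stationary points of (1). After almost any linear perturbation of $f$, they yield exactly the local solutions, and $P_c$ grows quadratically around each of them (Theorem 3.2).

Two lines of earlier work are closest. In optimization, Levin, Kileel and Boumal [18] study when a given smooth parametrization maps second-order stationary points to stationary points. They verify this for several particular sets and disprove it for common tensor factorizations; see also [9] on squared variables. Proposition 4.2 shows that twice differentiable parametrizations cannot have this property for complementarity constraints. The classical differentiable exact penalty functions [8] use multiplier estimates and require regular constraints.

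In real geometry, continuous semialgebraic mappings on compact sets can be made $C^1$, and even $C^p$, by a triangulating homeomorphism [20,21]. These theorems give no universal bound on the flatness of the homeomorphism, and without (4) a descent direction of the original problem may be invisible at second order. Parametrizations of Yomdin–Gromov type [6,14] use power substitutions to bound derivatives, but they consist of many charts, each of which may see only part of a neighbourhood of a singular point. To our knowledge, the existence of a single homeomorphism with the optimal exponent in (4) is new. The proof combines Valette's regular families of hypersurfaces [23,24] and Gromov's selection of extremal sections [14] with two further ingredients: a coordinate defined as a sum of signed square roots (Lemma 2.5), and a matrix inequality, (18), which survives induction on the dimension.

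The result is structural. The construction uses quantifier elimination, and we give no complexity bound. As with (3), the lifted problem may have spurious first-order stationary points.

We use the following notation. Norms are Euclidean or spectral, and in matrix products the derivative of a scalar function is a row. We set $\operatorname{rt}(t)=\operatorname{sign}(t)\sqrt{|t|}$. The letter $C$ denotes positive constants, independent of the points involved, which may change between occurrences. The contingent cone to $X$ at $x$ is $T_X(x)$, and $x\in X$ is *B-stationary* for (1) if $\langle f'(x),\xi\rangle\ge0$ for all $\xi\in T_X(x)$.

Semismoothness is understood as in [12, Section 7.4]. It includes local Lipschitz-continuity and directional differentiability, and is preserved by composition. If $g$ has a semismooth derivative and $g''(y;v)=\langle(g')'(y;v),v\rangle$, then

$$g(y+v)=g(y)+\langle g'(y),v\rangle+\tfrac12g''(y;v)+o(\|v\|^2).$$

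The second-order necessary condition (SONC) and sufficient condition (SOSC) at $y$ are, respectively,

$$g'(y)=0,\qquad g''(y;v)\ge0\quad\forall\,v, \tag{6}$$

$$g'(y)=0,\qquad g''(y;v)>0\quad\forall\,v\ne0. \tag{7}$$

Thus SONC is equivalent to $g(y+v)\ge g(y)-o(\|v\|^2)$, and SOSC is equivalent to quadratic growth of $g$ at $y$.

## 2. Lifting of semialgebraic mappings

We first arrange the singularities of $F$ along ordered Lipschitzian graphs. We then estimate derivatives near these graphs, and finally build $\Theta$ one coordinate at a time.

### 2.1 Preliminaries

A property holds *generically* if it holds outside a nowhere dense semialgebraic set. We use the following standard facts [10].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic set either contains a ball or lies in the zero set of a nonzero polynomial.
- A semialgebraic function is $C^2$ on each member of some finite partition of its domain into semialgebraic $C^2$ manifolds.
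- A semialgebraic multifunction with nonempty values has a semialgebraic selection.
- A semialgebraic function of one variable grows at most polynomially at infinity.

**Lemma 2.1.** *Let $g:\mathbb R^n\to\mathbb R$ be continuous and semialgebraic.*

*(a) If $\|g'\|\le C$ generically, then $g$ is Lipschitz-continuous.*

*(b) If $g$ is differentiable everywhere and $\|g''\|\le C$ generically, then $g'$ is Lipschitz-continuous.*

*Proof.* Outside the zero set of some nonzero polynomial, $g$ is $C^2$ and satisfies the assumed bound. A line through a point outside this set meets it finitely often. In case (a), $g$ is Lipschitz-continuous with constant $C$ on every such line, and by continuity on $\mathbb R^n$.

In case (b), the derivative of $g$ along such a line has one-sided limits at the exceptional points. By the mean value theorem, these limits equal the derivative there. Hence both functions $C\|\cdot\|^2/2\pm g$ are convex on these lines, and by continuity on $\mathbb R^n$. This implies that $g'$ is Lipschitz-continuous [3, Corollary 3.3.8]. ∎

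Call $E\subset\mathbb R^n$ a *hypograph in the direction* of a unit vector $d$ if $E=\{z+td\mid z\in d^\perp,\ t\le\xi(z)\}$ for some Lipschitz-continuous semialgebraic $\xi:d^\perp\to\mathbb R$. We need Valette's theorem on the existence of regular families of hypersurfaces ([23, Section 3]; see also [24]), which reads as follows.

> For every nowhere dense semialgebraic $Z\subset\mathbb R^n$, there exist sets $E_1\subset\dots\subset E_N$ and unit vectors $d_0,\dots,d_N$ such that each $E_j$ is a hypograph in both directions $d_{j-1}$ and $d_j$, and $Z\subset\bigcup_j\operatorname{bd}E_j$.

The homeomorphism in the next lemma is also Valette's. We recall its construction because we need the formula (8).

**Lemma 2.2.** *Let $Z\subset\mathbb R^n$ be nonempty, nowhere dense and semialgebraic. There exist unit vectors $d_0,\dots,d_N$, a Lipschitz-continuous semialgebraic mapping $\gamma:\mathbb R^{n-1}\to\mathbb R^n$, and Lipschitz-continuous semialgebraic functions $\eta_1\le\dots\le\eta_N$ on $\mathbb R^{n-1}$ such that*

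$$\Psi(p,t)=\gamma(p)+td_0+\sum_{j=1}^N\max\{0,t-\eta_j(p)\}(d_j-d_{j-1}) \tag{8}$$

*is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and*

$$\min_j|t-\eta_j(p)|\le C\operatorname{dist}(\Psi(p,t),Z)\quad\forall\,(p,t). \tag{9}$$

*Proof.* Take $E_j$ and $d_j$ as above. Let $\gamma=\gamma_1$ parametrize $\operatorname{bd}E_1$ as a graph in the direction $d_0$, and set $\eta_1=0$. For $j<N$, let

$$\gamma_{j+1}(p)=\gamma_j(p)+(\eta_{j+1}(p)-\eta_j(p))d_j$$

be the unique point of $\operatorname{bd}E_{j+1}$ on the line $\gamma_j(p)+\mathbb Rd_j$. This defines $\eta_{j+1}\ge\eta_j$. Projection along $d_j$ maps both $\operatorname{bd}E_j$ and $\operatorname{bd}E_{j+1}$ onto $d_j^\perp$ in a bi-Lipschitz way. Hence each $\gamma_j$ is a bi-Lipschitz parametrization of $\operatorname{bd}E_j$, and each $\eta_j$ is Lipschitz-continuous.

Put $\eta_0=-\infty$, $\eta_{N+1}=+\infty$, $E_0=\emptyset$ and $E_{N+1}=\mathbb R^n$. On the band $\eta_j(p)\le t\le\eta_{j+1}(p)$, formula (8) reads $\Psi=\gamma_j+(t-\eta_j)d_j$ for $j\ge1$, and $\Psi=\gamma_1+td_0$ for $j=0$. So $\Psi$ is a bi-Lipschitz map of this band onto the closed slab $E_{j+1}\setminus\operatorname{int}E_j$. The slabs cover $\mathbb R^n$.

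Suppose that $(p,t)$ is in band $i$ and that $x=\Psi(p,t)$ also lies in slab $j>i$. Then $x\in\operatorname{bd}E_k$ for $i<k\le j$. Successively, $x=\gamma_k(p)$ and $t=\eta_k(p)$ for these $k$, so $(p,t)$ is in band $j$ as well. The inverses on the slabs therefore agree on overlaps. They define a continuous inverse of $\Psi$, which is Lipschitz-continuous by Lemma 2.1(a).

Finally, $\Psi^{-1}(Z)$ lies in the union of the graphs of the Lipschitz-continuous functions $\eta_j$, which gives (9). ∎

### 2.2 Logarithmic derivatives

The next estimate is a variant of the derivative bounds in [14,17].

**Lemma 2.3.** *Let $U$ be a finite family of semialgebraic functions of $(x,a)\in\mathbb R^n\times\mathbb R^l$. There exist $C>0$ and a semialgebraic family of nonempty closed nowhere dense sets $Z_a\subset\mathbb R^n$ such that, for all $u\in U$ and all $a$, the function $u(\cdot,a)$ is $C^2$ outside $Z_a$ and*

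$$\Big\|\frac{\partial u}{\partial x}(x,a)\Big\|\operatorname{dist}(x,Z_a)\le C|u(x,a)|\quad\forall\,x\notin Z_a. \tag{10}$$

*Moreover, $\inf_a\sup_{x\in B}\operatorname{dist}(x,Z_a)>0$ for every open ball $B$.*

*Proof.* Write $\partial_i=\partial/\partial x_i$. Let $Z_a$ consist of the origin and of all points having no neighbourhood on which every $u(\cdot,a)$ is $C^2$ and all the functions $u$, $\partial_iu$ and $u\,\partial_i^2u-(\partial_iu)^2$ have constant sign, possibly zero. This is a semialgebraic family of closed nowhere dense sets.

Fix $u$ and $i$. Let $x\notin Z_a$ and $r=\operatorname{dist}(x,Z_a)$. The signs above are constant on the open ball of radius $r$ around $x$. If $u$ vanishes there, (10) is trivial. Otherwise, $\partial_i\log|u|$ is monotone and of constant sign along the segment $x+te_i$, $|t|<r$. On one half of this segment, its modulus is therefore at least its modulus at $x$.

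Define $K(x,a)=r|\partial_iu(x,a)/u(x,a)|$. Let $R(x,a)$ be the largest of the two ratios $u(x\pm re_i/2,a)/u(x,a)$ and their reciprocals. Integration gives $R\ge e^{K/2}$. Both $K$ and $R$ are semialgebraic. If $K$ were unbounded, then $k\mapsto\inf\{R(x,a)\mid K(x,a)=k\}$ would be a finite semialgebraic function on a half-line with at least exponential growth. This is impossible, and (10) follows.

For the last assertion, describe the family $Z_a$ by finitely many polynomials in $(x,a)$. Being nowhere dense, $Z_a$ lies in the zero set of the product of those that do not vanish identically in $x$. These products are nonzero and have bounded degree. If the infimum were zero, a sequence of them, normalized to have coefficient vectors of unit length, would converge to a nonzero polynomial vanishing on $B$. ∎

The following lemma reduces a bound along entire fibres to bounds for finitely many functions on the base. The use of nearly extremal sections for such a purpose goes back to [14].

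**Lemma 2.4.** *Let $\Omega\subset\mathbb R^k\times(0,\infty)$ be open and semialgebraic. Let $w:\Omega\to\mathbb R\setminus\{0\}$ be semialgebraic and $C^1$, with*

$$s\Big|\frac{\partial w}{\partial s}(p,s)\Big|\le C|w(p,s)|\quad\forall\,(p,s)\in\Omega. \tag{11}$$

*Then there is a finite family $U_0$ of nowhere vanishing semialgebraic functions on $\mathbb R^k$ such that, for generic $p$, all $s$ with $(p,s)\in\Omega$, and all $k\times k$-matrices $V$,*

$$\Big\|\frac{\partial w}{\partial p}(p,s)V\Big\|\le C|w(p,s)|\sum_{u\in U_0}\frac{\|u'(p)V\|}{|u(p)|}. \tag{12}$$

*Proof.* Set $\omega=w^{-1}\partial w/\partial p$ and $A(p)=\{\omega(p,s)\mid(p,s)\in\Omega\}$. Suppose that $\sigma$ is $C^1$ near $p$ with graph in $\Omega$, and put $w_\sigma=w(\cdot,\sigma(\cdot))$. The chain rule and (11) give

$$\|\omega(p,\sigma(p))V\|\le\frac{\|w_\sigma'(p)V\|}{|w_\sigma(p)|}+C\frac{\|\sigma'(p)V\|}{\sigma(p)}. \tag{13}$$

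We first show that $A(p)$ is bounded for generic $p$. Otherwise it is unbounded for all $p$ in an open ball $B$. We can then select a semialgebraic $\sigma(p,a)$ with $(p,\sigma(p,a))\in\Omega$ and $\|\omega(p,\sigma(p,a))\|\ge a$ for all $p\in B$ and $a\in\mathbb R$. Apply Lemma 2.3 to $\sigma$ and $w_\sigma$, both extended by $1$ for $p\notin B$. For each $a$, it yields a point of $B$ at which the right-hand side of (13), with $V=I$, is bounded independently of $a$. This is a contradiction for large $a$.

Now let $A(p)$ be nonempty and bounded, and let $l$ be the dimension of its span. Choose $l$ of its elements that span a parallelepiped whose $l$-dimensional volume is at least half the supremum of such volumes. By Cramer's rule, every element of $A(p)$ is a linear combination of them with coefficients in $[-2,2]$.

Adding arbitrary elements if $l<k$ and taking a semialgebraic selection, we obtain functions $\sigma_1,\dots,\sigma_k$ such that the vectors $\omega(p,\sigma_i(p))$ have this spanning property. Let $U_0$ consist of all $\sigma_i$ and $w_{\sigma_i}$, extended by $1$ where undefined. Near a generic point of the projection of $\Omega$, all $\sigma_i$ are defined and $C^1$. Hence (13) implies (12). ∎

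### 2.3 The change of variables

A single kink at $t=0$ is removed by the coordinate $\operatorname{rt}(t)$. For several moving kinks, which may collide, we add up the corresponding roots.

**Lemma 2.5.** *Let $\zeta_1\le\dots\le\zeta_N$ be semialgebraic functions on $\mathbb R^{n-1}$ with Lipschitz-continuous derivatives. For $y=(q,y_n)\in\mathbb R^{n-1}\times\mathbb R$, define $\tau(y)$ by*

$$\sum_{j=1}^N\operatorname{rt}(\tau(y)-\zeta_j(q))=y_n, \tag{14}$$

*and set $v_j(y)=\tau(y)-\zeta_j(q)$. Then $\tau$ and all the functions $\max\{0,v_j\}$ have Lipschitz-continuous derivatives on $\mathbb R^n$. Moreover, the functions $|v_j|^{1/2}$ are Lipschitz-continuous, and*

$$\|v_j'(y)\|\le C|v_j(y)|^{1/2}. \tag{15}$$

*Proof.* The mapping $(q,t)\mapsto(q,\sum_j\operatorname{rt}(t-\zeta_j(q)))$ is a semialgebraic homeomorphism of $\mathbb R^n$. Thus $\tau$ is continuous and semialgebraic, and the open set $O$ where no $v_j$ vanishes is dense. Put $\rho_j=|v_j|^{1/2}$. On $O$, the implicit function theorem shows that $\tau$ is $C^1$ and

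$$\sum_j\frac{v_j'}{\rho_j}=2e_n^{\mathrm T}. \tag{16}$$

A nonnegative function $\psi$ on a Euclidean space whose derivative is Lipschitz-continuous with constant $L$ satisfies Glaeser's inequality $\|\psi'\|^2\le2L\psi$ [13]. As the $\zeta_j$ are ordered, it applies to their differences:

$$\|v_i'-v_j'\|=\|\zeta_i'-\zeta_j'\|\le C|v_i-v_j|^{1/2}\le C(\rho_i+\rho_j).$$

At a point of $O$, choose $i$ with the smallest $\rho_i$. Then $\|v_i'-v_j'\|\le C\rho_j$ for all $j$, and (16) gives

$$\frac{\|v_i'\|}{\rho_i}\le\|v_i'\|\sum_j\frac1{\rho_j}\le2+\sum_j\frac{\|v_i'-v_j'\|}{\rho_j}\le C.$$

This proves (15) on $O$, first for $i$ and then for every $j$. By Lemma 2.1(a), each $\rho_j$ is Lipschitz-continuous.

Consequently, at a zero of $v_j$, both $v_j$ and $\max\{0,v_j\}$ are differentiable with zero derivative. Since $\tau=v_j+\zeta_j$ for every $j$, the function $\tau$ is differentiable everywhere, and so are all $\max\{0,v_j\}$. Lipschitz-continuity of $\rho_j$ now gives (15) everywhere.

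Differentiating (16) at a generic point and using (15), we obtain

$$\|\tau''\|\sum_j\frac1{\rho_j}\le\sum_j\Big(\frac{\|\zeta_j''\|}{\rho_j}+\frac{\|v_j'\|^2}{2\rho_j^3}\Big)\le C\sum_j\frac1{\rho_j}.$$

Thus the Hessians of $\tau$ and of $\max\{0,v_j\}$ are generically bounded, and Lemma 2.1(b) applies. ∎

We can now prove the main result.

**Theorem 2.6.** *Let $F:\mathbb R^n\to\mathbb R^m$ be semialgebraic and locally Lipschitz-continuous. Then there is a semialgebraic homeomorphism $\Theta$ of $\mathbb R^n$ satisfying (4) with some $\kappa>0$, such that $\Theta$ and $F\circ\Theta$ are differentiable, with locally Lipschitz-continuous and semismooth derivatives. If $F$ is Lipschitz-continuous on $\mathbb R^n$, then so are these derivatives.*

*Proof.* Locally Lipschitz-continuous semialgebraic mappings are semismooth [2], so semismoothness follows from the other assertions. The supremum of $\|F\|+\|F'\|$ over the points of differentiability in a ball around the origin grows at most polynomially with the radius. By Lemma 2.1(a), $F/(1+\|\cdot\|^2)^k$ is therefore Lipschitz-continuous for a large integer $k$. It is thus enough to treat Lipschitz-continuous $F$.

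We prove a stronger statement by induction on $n$.

*Claim. For every Lipschitz-continuous semialgebraic $F$ and every finite family $U$ of semialgebraic functions on $\mathbb R^n$, there is a semialgebraic homeomorphism $\Theta$ satisfying (4) such that $\Theta$ and $F\circ\Theta$ have Lipschitz-continuous derivatives. Moreover, for generic $y$ there is an $n\times n$-matrix $V=V(y)$ with*

$$\|u'(\Theta(y))V\|\le C|u(\Theta(y))|\quad\forall\,u\in U, \tag{17}$$

$$\|\Theta'(y)^{\mathrm T}W\Theta'(y)\|\le C\|WV\|\quad\text{for all symmetric }W. \tag{18}$$

The functions in $U$ need not be continuous. In the model case $\Theta(y)=y|y|$, the role of $V$ is played by $y^2$.

The claim is trivial for $n=0$. Let $n\ge1$, and assume that it holds in dimension $n-1$. For $n=1$, the blocks of size $n-1$ below are absent.

*Step 1: the data on the base.* Add to $U$ the components of $F$ and their first partial derivatives, set to zero where they do not exist. Let $Z$ be the set given for $U$ by Lemma 2.3, without parameters, and apply Lemma 2.2 to $Z$. Let $D\subset\mathbb R^{n-1}$ be an open dense semialgebraic set on which $\gamma$ and all $\eta_j$ are $C^1$.

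For $j=1,\dots,N$ and $\varepsilon=\pm1$, define the Lipschitz-continuous mapping

$$\Psi_{j\varepsilon}(p,s)=\Psi(p,\eta_j(p)+\varepsilon s)$$

and the open set

$$\Omega_{j\varepsilon}=\Big\{(p,s)\in D\times(0,\infty)\ \Big|\ \min_i|\eta_j(p)+\varepsilon s-\eta_i(p)|>s/2\Big\}.$$

On this set, $\Psi_{j\varepsilon}$ is $C^1$ by (8), and $s\le C\operatorname{dist}(\Psi_{j\varepsilon}(p,s),Z)$ by (9). Hence, by (10), each function $w=u\circ\Psi_{j\varepsilon}$ with $u\in U$ satisfies (11) on the open subset of $\Omega_{j\varepsilon}$ where it is nonzero. Let $U_0$ be the union, over all $j$, $\varepsilon$ and $u$, of the families given by Lemma 2.4.

Let $F_0$ be the Lipschitz-continuous semialgebraic mapping on $\mathbb R^{n-1}$ formed by $\gamma$, all $\eta_j$, and all the traces

$$\widehat F_j(p)=F(\Psi(p,\eta_j(p))).$$

The induction hypothesis for $F_0$ and $U_0$ provides $\Theta_0$ and $V_0$.

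*Step 2: the homeomorphism.* The functions $\zeta_j=\eta_j\circ\Theta_0$ satisfy the assumptions of Lemma 2.5. With $\tau$ and $v_j$ from that lemma, set

$$\Theta(y)=\Psi(\Theta_0(q),\tau(y))=\gamma(\Theta_0(q))+\tau(y)d_0+\sum_j\max\{0,v_j(y)\}(d_j-d_{j-1}). \tag{19}$$

Every term on the right has a Lipschitz-continuous derivative. The inverse of $\Theta$ is given by

$$(p,t)=\Psi^{-1}(x),\qquad q=\Theta_0^{-1}(p),\qquad y_n=\sum_j\operatorname{rt}(t-\eta_j(p)).$$

Here $\Psi^{-1}$ and $\eta_j$ are Lipschitz-continuous, while $\Theta_0^{-1}$ and $\operatorname{rt}$ are globally Hölder-continuous of order $1/2$. This proves (4).

*Step 3: proof of (17).* Take a generic $y$, so that in particular $p=\Theta_0(q)\in D$ and no $v_j(y)$ vanishes. Semialgebraic homeomorphisms preserve genericity, so we may also use (12) at $p$ and the induction hypothesis at $q$.

Choose $j$ minimizing $|v_j(y)|$, and write $v_j(y)=\varepsilon s$ with $s>0$. Then $(p,s)\in\Omega_{j\varepsilon}$ and $x=\Theta(y)\notin Z$. Define

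$$T=\Psi_{j\varepsilon}'(p,s),\qquad V=T\begin{pmatrix}V_0(q)&0\\0&s\end{pmatrix},$$

and note that $\|T\|\le C$. For $u\in U$ and $w=u\circ\Psi_{j\varepsilon}$,

$$u'(x)V=\Big(\frac{\partial w}{\partial p}(p,s)V_0(q),\ \ s\frac{\partial w}{\partial s}(p,s)\Big).$$

If $u(x)\ne0$, then (17) follows from (11), (12), and (17) for $U_0$. If $u(x)=0$, then $u'(x)=0$ by (10).

*Step 4: proof of (18).* For symmetric $W$, write

$$T^{\mathrm T}WT=\begin{pmatrix}A&b\\b^{\mathrm T}&\beta\end{pmatrix},\qquad\text{so that}\qquad T^{\mathrm T}WV=\begin{pmatrix}AV_0&sb\\b^{\mathrm T}V_0&s\beta\end{pmatrix}.$$

Each block of the last matrix has norm at most $\nu=\|T\|\|WV\|$. Apply (18) in dimension $n-1$ to the symmetric matrices $A$ and $bb^{\mathrm T}$. This gives

$$\|(\Theta_0')^{\mathrm T}A\Theta_0'\|\le C\nu,\qquad\|b^{\mathrm T}\Theta_0'\|^2\le C\|b\|\|b^{\mathrm T}V_0\|\le C\nu^2/s.$$

Near $y$ we have $\Theta=\Psi_{j\varepsilon}(\Theta_0,\varepsilon v_j)$. For a unit vector $\xi=(\hat\xi,\xi_n)$, therefore, $\Theta'(y)\xi=T(\Theta_0'\hat\xi,\alpha)$, where $|\alpha|\le C\sqrt s$ by (15). Hence

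$$|\langle W\Theta'\xi,\Theta'\xi\rangle|\le\|(\Theta_0')^{\mathrm T}A\Theta_0'\|+2|\alpha|\|b^{\mathrm T}\Theta_0'\|+|\beta|\alpha^2\le C\nu.$$

This proves (18).

*Step 5: smoothness of $F\circ\Theta$.* If no $v_j$ vanishes at $y$, then $\Theta(y)\notin Z$ by (9), and $F\circ\Theta$ is differentiable at $y$. If $v_j(y)=0$, then for all $\tilde y=(\tilde q,\tilde y_n)$,

$$\|F(\Theta(\tilde y))-\widehat F_j(\Theta_0(\tilde q))\|\le C|v_j(\tilde y)|\le C\|\tilde y-y\|^2,$$

because $F\circ\Psi$ and $|v_j|^{1/2}$ are Lipschitz-continuous. Since $\widehat F_j\circ\Theta_0$ is differentiable, $F\circ\Theta$ is differentiable at such $y$ too.

Let $F_i$ be a component of $F$. Its partial derivatives are bounded and belong to $U$, so (17) gives $\|F_i''(\Theta(y))V\|\le C$ for generic $y$. By (18), the first term in

$$(F_i\circ\Theta)''=(\Theta')^{\mathrm T}F_i''(\Theta)\Theta'+\sum_{k=1}^n\frac{\partial F_i}{\partial x_k}(\Theta)\,\Theta_k''$$

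is generically bounded. So is the second, by Step 2. Lemma 2.1(b) completes the induction. ∎

## 3. Lifted reformulations of optimization problems

We begin with nonsmooth unconstrained problems, and then turn to problem (1) and to equilibrium constraints.

### 3.1 Nonsmooth unconstrained problems

Let $F$ and $\Theta$ be as in Theorem 2.6. For any twice continuously differentiable $\ell:\mathbb R^n\times\mathbb R^m\to\mathbb R$, not necessarily semialgebraic, consider

$$\varphi(x)=\ell(x,F(x)),\qquad g(y)=\varphi(\Theta(y)). \tag{20}$$

The function $\varphi$ is semismooth, and $g$ has a semismooth derivative.

We need Verdier's stratification theorem in the following form [19]. A semialgebraic set has a finite partition into semialgebraic $C^2$ manifolds, compatible with any finite family of semialgebraic subsets, such that for any two of these manifolds $M,M'$ and any $\bar z\in M\cap\operatorname{cl}M'$,

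$$\operatorname{dist}(v,T_{M'}(z'))\le C\|v\|\|z-z'\|$$

for all $z\in M$ and $z'\in M'$ near $\bar z$, and all $v\in T_M(z)$.

Apply this theorem to the graph of $F$, compatibly with a partition of $\mathbb R^n$ into manifolds on which $\Theta^{-1}$ is $C^1$. As $F$ is locally Lipschitz-continuous, its graph has no vertical tangents. The projections of the strata thus form a finite partition $\mathcal S$ of $\mathbb R^n$ into $C^2$ manifolds, independent of $\ell$. On each $S\in\mathcal S$, the mapping $F$ is $C^2$ and $\Theta^{-1}$ is $C^1$. By the chain rule, Verdier's inequality yields, locally around each point of $S$,

$$|\varphi'(\tilde x)\xi-(\varphi|_S)'(x)\xi|\le C\|\xi\|\|\tilde x-x\| \tag{21}$$

for $x\in S$, $\xi\in T_S(x)$, and $\tilde x$ in any $n$-dimensional stratum.

Part (b) below is the counterpart of the fact that upper-level strict complementarity and second-order sufficiency for (2) imply second-order sufficiency for (3) [15, Section 3.1]. The use of stratifications and Sard's theorem follows the genericity arguments in [1,7,11]. It is (4) that carries their conclusions over to the differentiable function $g$.

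**Theorem 3.1.** *In the setting of (20), let $\bar x=\Theta(\bar y)\in S\in\mathcal S$.*

*(a) If $g$ satisfies SONC at $\bar y$, then $\varphi'(\bar x;\xi)\ge0$ for all $\xi\in\mathbb R^n$, and $\varphi|_S$ has zero derivative and positive semidefinite Hessian at $\bar x$.*

*(b) Suppose that $\varphi|_S$ has zero derivative and positive definite Hessian at $\bar x$, and that $\varphi'(\bar x;\xi)>0$ for all nonzero $\xi$ in some subspace complementary to $T_S(\bar x)$. Then $g$ satisfies SOSC at $\bar y$.*

*(c) For almost every $a\in\mathbb R^n$, the following are equivalent at every $y\in\mathbb R^n$, where $\varphi_a=\varphi-\langle a,\cdot\rangle$: SONC for $\varphi_a\circ\Theta$ at $y$; SOSC for $\varphi_a\circ\Theta$ at $y$; local minimality of $\Theta(y)$ for $\varphi_a$.*

*Proof.* (a) SONC means that $\varphi(x)\ge\varphi(\bar x)-o(\|\Theta^{-1}(x)-\bar y\|^2)$. By (4), the remainder is $o(\|x-\bar x\|)$. For $x\in S$ it is $o(\|x-\bar x\|^2)$, because $\Theta^{-1}$ is $C^1$ on $S$. Both assertions follow.

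(b) Choose linear coordinates in which $S$ is locally a graph $\{\chi(s)=(s,\theta(s))\}$, with $\bar x=\chi(\bar s)$, and the given complementary subspace consists of the vectors $(0,z)$. Every $x$ near $\bar x$ has the form $\chi(s)+(0,z)$.

By (21), the partial derivative in $s$ of the Lipschitz-continuous function $\varphi(\chi(s)+(0,z))-\varphi(\chi(s))$ is bounded by $C\|z\|$ almost everywhere. By Fubini's theorem and continuity, this function is Lipschitz-continuous in $s$ with constant $C\|z\|$, for every small $z$. Therefore, for some $\mu>0$ and all $x$ near $\bar x$,

$$\begin{aligned}\varphi(x)-\varphi(\bar x)&\ge[\varphi(\chi(s))-\varphi(\bar x)]+[\varphi(\bar x+(0,z))-\varphi(\bar x)]-C\|s-\bar s\|\|z\|\\&\ge\mu(\|s-\bar s\|^2+\|z\|).\end{aligned}$$

On the other hand, (4) and the smoothness of $\Theta^{-1}$ on $S$ give

$$\|\Theta^{-1}(x)-\bar y\|\le\|\Theta^{-1}(x)-\Theta^{-1}(\chi(s))\|+\|\Theta^{-1}(\chi(s))-\bar y\|\le C(\|z\|^{1/2}+\|s-\bar s\|).$$

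Thus $g$ grows quadratically at $\bar y$.

(c) Cover the strata by countably many graph charts $\chi(s)=(s,\theta(s))$, each in suitable orthonormal coordinates. In one such chart, split $a=(a_1,a_2)$ accordingly. The point $s$ is critical for $\varphi_a\circ\chi$ if and only if $a=\mathcal A(s,a_2)$, where

$$\mathcal A(s,a_2)=\big(\nabla(\varphi\circ\chi)(s)-\theta'(s)^{\mathrm T}a_2,\ a_2\big).$$

This is a $C^1$ mapping between spaces of dimension $n$. Its Jacobian is singular exactly when the Hessian of $\varphi_a\circ\chi$ at $s$ is singular. By Sard's theorem, for almost every $a$ all critical points of $\varphi_a\circ\chi$ are nondegenerate.

If $\dim S<n$, consider also the Borel function

$$\delta(s,a_2)=\min_{\|z\|=1}\big(\varphi'(\chi(s);(0,z))-\langle a_2,z\rangle\big).$$

For fixed $s$, its zeros lie on the boundary of the convex set $\{a_2\mid\delta(s,a_2)\ge0\}$. Indeed, moving such a zero along a minimizing $z$ makes $\delta$ negative. By Fubini's theorem, $\{\delta=0\}$ is a null set, and hence so is its image under $\mathcal A$.

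Take $a$ outside all these null sets. For $\varphi_a$, the conclusions of (a) then imply the assumptions of (b), so SONC implies SOSC. In turn, SOSC implies local minimality, which implies SONC. Local minimizers correspond because $\Theta$ is a homeomorphism. ∎

### 3.2 Semialgebraic constraints and MPCC

The next theorem applies, in particular, to every feasible MPCC (2) with continuous semialgebraic $G$ and $H$, whether or not its solutions are strongly stationary.

**Theorem 3.2.** *Let $X\subset\mathbb R^n$ be nonempty, closed and semialgebraic, and let $\Theta$ be given by Theorem 2.6 for $F=\operatorname{dist}(\cdot,X)$. For every twice continuously differentiable $f$ and every $c>0$, the function $P_c$ in (5) has a semismooth derivative. Moreover, the following hold whenever $x=\Theta(y)$ and $c>\|f'(x)\|$.*

*(a) If $P_c$ satisfies SONC at $y$, then $x$ is feasible and B-stationary for (1).*

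*(b) The point $y$ is a local minimizer of $P_c$ if and only if $x$ is a local solution of (1).*

*(c) Let $f$ be replaced throughout by $f-\langle a,\cdot\rangle$, with $a$ outside a null set that depends only on $X$ and $f$. Then SONC for $P_c$ at $y$, SOSC for $P_c$ at $y$, and local optimality of $x$ in (1) are equivalent.*

*Proof.* The function $\varphi=f+c\operatorname{dist}(\cdot,X)$ has the form (20), which gives the smoothness assertion.

(a) By Theorem 3.1(a), $\varphi'(x;\cdot)\ge0$. If $x\notin X$, the unit direction $\xi$ towards a nearest point of $X$ gives $\varphi'(x;\xi)\le\|f'(x)\|-c<0$. Hence $x\in X$. For $\xi\in T_X(x)$, the directional derivative of the distance vanishes, so $\langle f'(x),\xi\rangle\ge0$.

(b) If $y$ is a local minimizer of $P_c$, then $x\in X$ by (a), and $x$ locally minimizes $\varphi$, which equals $f$ on $X$. The converse is Clarke's exact penalization [5, Proposition 2.4.3], since $f$ is Lipschitz-continuous near $x$ with a constant smaller than $c$.

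(c) Take the union of the null sets of Theorem 3.1(c) over all rational $c>0$. Suppose that $P_c$ satisfies SONC at $y$, so that $x\in X$. Choose rational $c_1,c_2$ with $\|f'(x)\|<c_1<c<c_2$. Then $P_{c_1}\le P_c\le P_{c_2}$, with equality at $y$.

It follows that $P_{c_2}$ satisfies SONC at $y$, and therefore has a local minimum there. By (b), so does $P_{c_1}$. Hence $P_{c_1}$ grows quadratically at $y$, and so does $P_c$. Thus SONC implies SOSC, and the remaining implications follow from (b). ∎

*Remark 1.* If $g'$ is semismooth and SOSC holds at $\bar y$, then $\langle g'(y),y-\bar y\rangle\ge\mu\|y-\bar y\|^2$ near $\bar y$, for some $\mu>0$. With $L$ a local Lipschitz constant of $g'$, this gives

$$\|y-\alpha g'(y)-\bar y\|^2\le(1-2\alpha\mu+\alpha^2L^2)\|y-\bar y\|^2.$$

So, in the situation of Theorem 3.2(c), the ordinary gradient method for $P_c$ with a small constant stepsize converges locally at a linear rate. We also obtain the error bound $\|y-\bar y\|\le\|g'(y)\|/\mu$. A superlinearly convergent method for semismooth equations under such error bounds is developed in [4]. We do not assert positive definiteness of all generalized Hessians, the stronger condition used in [15] for the basic semismooth SQP iteration.

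### 3.3 Equilibrium constraints

Theorem 2.6 also extends the equality-constrained reformulation (3). Let $\mathcal T$ be a maximal monotone operator on $\mathbb R^m$ with semialgebraic graph, and consider

$$\min f(x)\quad\text{s.t.}\quad-H(x)\in\mathcal T(G(x)). \tag{22}$$

Here $f$, $G$ and $H$ are twice continuously differentiable and need not be semialgebraic. Normal cone operators give variational inequalities over arbitrary closed convex semialgebraic sets, including second-order cone and semidefinite complementarity.

The resolvent $J=(I+\mathcal T)^{-1}$ is everywhere defined, nonexpansive and semialgebraic. With $\Theta$ given by Theorem 2.6 for $F=J$, the lifted problem is

$$\min f(x)\quad\text{s.t.}\quad h(x,y)=\begin{pmatrix}J(\Theta(y))-G(x)\\J(\Theta(y))-\Theta(y)-H(x)\end{pmatrix}=0. \tag{23}$$

For the normal cone operator of $\mathbb R^m_+$ and the componentwise mapping $\Theta(y)=-y|y|$, this is exactly (3).

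**Corollary 3.3.** *The mapping $h$ has a semismooth derivative, and $(x,y)\mapsto x$ is a homeomorphism between the feasible sets of (23) and (22). Let $(\bar x,\bar y)$ be feasible in (23). Suppose that, for some $\lambda$, the Lagrangian $L=f+\langle\lambda,h\rangle$ satisfies*

$$L'(\bar x,\bar y)=0,\qquad L''((\bar x,\bar y);v)\ge0\quad\forall\,v\in\ker h'(\bar x,\bar y).$$

*Then $\bar x$ is B-stationary for (22).*

*Proof.* The constraint in (22) is equivalent to $G(x)=J(G(x)-H(x))$. Thus $h(x,y)=0$ if and only if $x$ is feasible in (22) and $y=\Theta^{-1}(G(x)-H(x))$. Together with Theorem 2.6, this gives the first assertions.

Let feasible points $x$ tend to $\bar x$, and put $v=(x-\bar x,y-\bar y)$. Then $\|v\|^2=O(\|x-\bar x\|)$ by (4), and $\operatorname{dist}(v,\ker h'(\bar x,\bar y))=o(\|v\|)$. Since $L''((\bar x,\bar y);\cdot)$ is continuous and positively homogeneous of degree two,

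$$f(x)-f(\bar x)=L(x,y)-L(\bar x,\bar y)\ge-o(\|v\|^2)\ge-o(\|x-\bar x\|).\qquad∎$$

## 4. Examples and sharpness

We first give a degenerate MPCC for which the new change of variables is explicit.

*Example 4.1.* Let $b_1(x)=x_2-x_1$, $b_2(x)=x_2$ and $b_3(x)=x_2+x_1$. In the variables $(x,w)\in\mathbb R^2\times\mathbb R^3$, consider (2) with

$$G_i=w_i,\qquad H_i=w_i-b_i(x),\qquad f=(G_1+H_1)-(G_2+H_2)+(G_3+H_3).$$

Feasibility means that $w_i=\max\{0,b_i(x)\}$. On the feasible set, the objective equals

$$\varphi(x)=|x_2-x_1|-|x_2|+|x_2+x_1|\ge\|x\|_\infty.$$

The origin is thus a sharp global minimizer. MPCC-LICQ fails there, as six constraints are active in $\mathbb R^5$.

Stationarity with respect to $w_2$ forces every Lagrange multiplier of (3) to satisfy $(\lambda_G)_2+(\lambda_H)_2=-2$. The two directions $\pm e_2$ in the auxiliary variable belong to the null space of the constraint Jacobian. The second directional derivatives of the Lagrangian along them are $2(\lambda_H)_2$ and $2(\lambda_G)_2$. Hence the second-order necessary condition for (3) fails for every multiplier.

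Now define $x=\Theta(y)$ by

$$y_1=\operatorname{rt}(x_1),\qquad y_2=\operatorname{rt}(x_2-x_1)+\operatorname{rt}(x_2)+\operatorname{rt}(x_2+x_1).$$

This is (14) with $(\zeta_1,\zeta_2,\zeta_3)=(-y_1^2,0,y_1^2)$. By Lemma 2.5, $g=\varphi\circ\Theta=|v_1|-|v_2|+|v_3|$ has a Lipschitz-continuous derivative. Also $y_1^2\le\|x\|_\infty$ and $y_2^2\le9\|x\|_\infty$. Therefore $g(y)\ge\|y\|^2/10$, and SOSC holds at the solution.

The next result shows that the exponent in (4) and the smoothness class are optimal, even if additional variables are allowed. It extends the observation in [15, Remark 4] from powers to arbitrary substitutions.

**Proposition 4.2.** *Let $X=\{x\in\mathbb R^2\mid x\ge0,\ x_1x_2=0\}$. Let $\Theta:\mathbb R^k\to\mathbb R^2$ satisfy $\Theta(\bar y)=0$, and set $d=\operatorname{dist}(\Theta(\cdot),X)$.*

*(a) If $\Theta$ and $d$ are of class $C^{1,1}$ near $\bar y$, then $\Theta(\bar y+v)=O(\|v\|^2)$.*

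*(b) If $\Theta$ and $d$ are twice differentiable at $\bar y$, then for at least one of the objectives $f(x)=-x_1$ and $f(x)=-x_2$, the function $P_c$ satisfies SONC at $\bar y$ for all $c\ge1$. The origin is B-stationary for neither objective.*

*Proof.* In both cases $d'(\bar y)=0$, because $\bar y$ minimizes $d$. Since $X$ is a closed cone, it then contains the image of $\Theta'(\bar y)$. As $X$ contains no line, $\Theta'(\bar y)=0$. This proves (a).

In case (b), we have $\Theta(\bar y+v)=(Q_1(v),Q_2(v))+o(\|v\|^2)$ and $d(\bar y+v)=Q(v)+o(\|v\|^2)$, where $Q_1$, $Q_2$ and $Q$ are quadratic forms, and $Q=\operatorname{dist}((Q_1,Q_2),X)$.

Suppose that SONC fails for $f=-x_1$ and some $c\ge1$. Then $Q_1>Q\ge0$ on a nonempty open set. There, the point of $X$ nearest to $(Q_1,Q_2)$ is $(Q_1,0)$, so $Q^2=Q_2^2$. This polynomial identity must hold everywhere. If SONC also fails for $f=-x_2$ and some $c\ge1$, then likewise $Q^2=Q_1^2$ everywhere. This contradicts $Q_1>Q\ge0$ on the open set above. ∎

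*Remark 2.* Semialgebraicity cannot simply be dropped from Theorem 2.6, even for convex functions. Let $F:\mathbb R\to\mathbb R$ be convex and Lipschitz-continuous, with a kink at every rational point. If $\Theta$ were a $C^1$ homeomorphism with $F\circ\Theta$ differentiable, then $\Theta'$ would vanish on the dense set $\Theta^{-1}(\mathbb Q)$, and $\Theta$ would be constant.

## References

[1] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Math. Oper. Res. 49 (2024), pp. 1761–1790.

[2] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program. 117 (2009), pp. 5–19.

[3] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[4] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611.

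[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] R. Cluckers, J. Pila, and A. Wilkie, *Uniform parameterization of subanalytic sets and Diophantine applications*, Ann. Sci. Éc. Norm. Supér. 53 (2020), pp. 1–42.

[7] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[8] G. Di Pillo and L. Grippo, *Exact penalty functions in constrained optimization*, SIAM J. Control Optim. 27 (1989), pp. 1333–1360.

[9] L. Ding and S.J. Wright, *On squared-variable formulations*, arXiv:2310.01784.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[11] D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. 26 (2016), pp. 513–534.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

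[13] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier 13 (1963), pp. 203–210.

[14] M. Gromov, *Entropy, homology and semialgebraic geometry*, Astérisque 145–146 (1987), pp. 225–240.

[15] A.F. Izmailov, A.L. Pogosyan, and M.V. Solodov, *Semismooth SQP method for equality-constrained optimization problems with an application to the lifted reformulation of mathematical programs with complementarity constraints*, Optim. Methods Softw. 26 (2011), pp. 847–872.

[16] A.F. Izmailov, A.L. Pogosyan, and M.V. Solodov, *Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints*, Comput. Optim. Appl. 51 (2012), pp. 199–221.

[17] K. Kurdyka and W. Pawłucki, *Subanalytic version of Whitney's extension theorem*, Studia Math. 124 (1997), pp. 269–280.

[18] E. Levin, J. Kileel, and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Program. 209 (2025), pp. 63–111.

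[19] T.L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math. 42 (1998), pp. 347–356.

[20] T. Ohmoto and M. Shiota, *$C^1$-triangulations of semialgebraic sets*, J. Topol. 10 (2017), pp. 765–775.

[21] W. Pawłucki, *Strict $C^p$-triangulations – a new approach to desingularization*, J. Eur. Math. Soc. 26 (2024), pp. 3863–3909.

[22] O. Stein, *Lifting mathematical programs with complementarity constraints*, Math. Program. 131 (2012), pp. 71–94.

[23] G. Valette, *Lipschitz triangulations*, Illinois J. Math. 49 (2005), pp. 953–979.

[24] G. Valette, *Regular vectors and bi-Lipschitz trivial stratifications in o-minimal structures*, in *Handbook of Geometry and Topology of Singularities IV*, Springer, Cham, 2023.
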